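Claude

*Autonomous unpublished manuscript*

Short Communication

# A direct proof that approximating the Vavasis–Ye complexity measure is NP-hard

**Abstract.** For an $m\times n$ integer matrix $A$ of full row rank, let $\bar\chi(A)$ be the largest value of $\|B^{-1}A\|_2$ over the bases $B$ of $A$. Tunçel showed that, for every fixed polynomial $p$, it is NP-hard to approximate $\bar\chi(A)$ within a factor of $2^{p(n)}$. He derived this from an inapproximability theorem of Khachiyan. We give a short proof directly from Subset Sum, using one explicit matrix and Cramer's rule. Khachiyan's theorem is not used, and it follows from the same matrix.

**Key words.** linear programming – condition measure – hardness of approximation – subset sum

## 1. Introduction and preliminaries

Let $A\in\mathbb R^{m\times n}$ have rank $m$, where $n>m\ge2$. It is the constraint matrix of the linear program

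$$\min\{c^Tx:\ Ax=d,\ x\ge0\}$$

and of its dual, $\max\{d^Ty: A^Ty\le c\}$. The interior-point method of Vavasis and Ye [13] solves this pair in $O(n^{3.5}(\log\bar\chi(A)+\log n))$ iterations, whatever $c$ and $d$ may be. Here

$$\bar\chi(A):=\sup_D\left\|A^T(ADA^T)^{-1}AD\right\|_2,$$

$D$ ranges over the positive definite diagonal matrices of order $n$, and $\|\cdot\|_2$ is the spectral norm.

A *basis* of $A$ is a non-singular $m\times m$ submatrix, and $\mathcal B(A)$ denotes the set of bases. A companion of $\bar\chi$ is

$$\chi(A):=\max\{\|B^{-1}\|_2:\ B\in\mathcal B(A)\}.\tag{1}$$

This also equals $\sup_D\|(ADA^T)^{-1}AD\|_2$; see [10, Proposition 2].

We work in the Turing machine model, with integer input matrices written in binary. To approximate a positive number $f$ *within a factor of* $\rho$ is to return a rational $\xi$ with $f/\rho\le\xi\le\rho f$. Hardness under this convention implies hardness under the one-sided conventions. The following two results are known.

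**Theorem 1** (Khachiyan [8]). *For every fixed polynomial $p$, it is NP-hard to approximate $\chi(A)$ within a factor of $2^{p(n)}$, given $A\in\mathbb Z^{m\times n}$ of rank $m$.*

**Theorem 2** (Tunçel [12]). *For every fixed polynomial $p$, it is NP-hard to approximate $\bar\chi(A)$ within a factor of $2^{p(n)}$, given $A\in\mathbb Z^{m\times n}$ of rank $m$.*

Tunçel deduces Theorem 2 from Theorem 1. He appends the block $2^{5L}I$ to $A$, where $L$ is the bit size of $A$. He then controls the bases of the enlarged matrix through subdeterminant bounds, singular value comparisons and block inverses. Later work [4, 5, 6] quotes his result, and we know of no other proof. The purpose of this note is to replace both stages, Khachiyan's theorem and the passage from $\chi$ to $\bar\chi$, by one elementary lemma.

The construction draws on earlier ideas.

- The use of Subset Sum to prove hardness of degeneracy questions goes back at least to Chandrasekaran, Kabadi and Murty [3]. We recall bordered identity matrices like (2) below from Murty's treatment of singular principal submatrices [9].
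- Essentially the same pairs of vectors, without the perturbation, appear in the work of Bergold et al. on hyperplane transversals [2, Section 3.1.2]. Bansal and Xu [1] use paired columns and a large parameter to prove inapproximability of a minimization problem over the bases of a partition matroid.
- Creating a gap by perturbing a singular basis is, as we recall it, also the idea behind Khachiyan's proof.

In [1, 2], the problem itself requires one vector to be chosen from each pair, whereas $\bar\chi$ involves all bases. The observation that makes our proof short is that the remaining bases are harmless: their determinants do not depend on the perturbation.

## 2. Review of the ingredients

We quote two standard facts. The first is the usual description of $\bar\chi$ by bases, which is also the starting point of [12].

**Proposition 1** ([11, Theorem 1]; see also [13, Lemma 3]). *If $A\in\mathbb R^{m\times n}$ has rank $m$, then*

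$$\bar\chi(A)=\max\{\|B^{-1}A\|_2:\ B\in\mathcal B(A)\}.$$

In particular, multiplying $A$ by a non-zero scalar does not change $\bar\chi(A)$.

**Proposition 2** (Subset Sum; see [7]). *Given positive integers $a_1,\dots,a_k,b$ in binary, it is NP-complete to decide whether $\sum_{i\in S}a_i=b$ for some $S\subseteq\{1,\dots,k\}$.*

We call such a set $S$ a *solution*.

By Cramer's rule, the $(i,j)$ entry of $B^{-1}A$ is $\det B'/\det B$, where $B'$ is $B$ with its $i$th column replaced by the $j$th column of $A$. Also, the spectral norm of a matrix with at most $n$ rows and $n$ columns lies between its largest absolute entry and $n$ times that number.

## 3. The main result

The plan is to build a matrix in which a solution produces a basis of tiny determinant, and nothing else does. Take an instance of Subset Sum with $k\ge1$, and put

$$a:=(a_1,\dots,a_k)^T,\qquad s:=b+\sum_{i=1}^k a_i,\qquad m:=k+1,\qquad n:=2k+1.$$

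For $0<\varepsilon\le\frac12$, define the $m\times n$ matrix

$$A:=\begin{bmatrix}I&I&a\\ 0&\mathbf 1^T&b+\varepsilon\end{bmatrix},$$

where $I$ has order $k$ and $\mathbf 1$ is the all-ones vector. In terms of the unit vectors of $\mathbb R^m$, the columns of $A$ are the $k$ *pairs* $\{e_i,\ e_i+e_m\}$, $i=1,\dots,k$, and one last column. The pairs span $\mathbb R^m$, so $A$ has rank $m$.

**Lemma 1.**

*(a) If the instance has no solution, then $\bar\chi(A)\le 2ns$.*

*(b) If the instance has a solution, then $\bar\chi(A)\ge1/\varepsilon$.*

*Proof.* We first find the determinant, up to sign, of any $k+1$ columns of $A$.

*Case 1: the columns include a whole pair.* Subtract $e_i$ from $e_i+e_m$, and expand along the resulting column $e_m$. This deletes the last row. What remains is a $k\times k$ matrix whose columns are unit vectors, except that one of them may be $a$. So the determinant is $0$, $\pm1$, or $\pm a_j$ for some $j$.

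*Case 2: the columns include no whole pair.* There are only $k$ pairs, so we must have one member of each pair and the last column. Let $S$ be the set of indices $i$ for which $e_i+e_m$ is chosen, and let $\mathbf 1_S$ be its incidence vector. Up to column order, the matrix is

$$B_S:=\begin{bmatrix}I&a\\ \mathbf 1_S^T&b+\varepsilon\end{bmatrix},\qquad\text{and}\qquad\det B_S=b+\varepsilon-\sum_{i\in S}a_i.\tag{2}$$

Proof of (a). With no solution, $b-\sum_{i\in S}a_i$ is a non-zero integer for every $S$. Hence, in both cases, every non-zero determinant has absolute value between $\frac12$ and $s$. By Cramer's rule, for every basis $B$, all entries of $B^{-1}A$ are at most $2s$ in absolute value. Thus $\|B^{-1}A\|_2\le2ns$, and Proposition 1 gives (a).

Proof of (b). If $S$ is a solution, then $B_S$ is a basis with determinant $\varepsilon$. Replace its last column by the unused member of the first pair. The expansion in Case 1 then leaves the $k$ distinct unit vectors of $\mathbb R^k$, so the new determinant is $\pm1$. By Cramer's rule, $B_S^{-1}A$ has an entry $\pm1/\varepsilon$, and Proposition 1 gives (b). □

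*Proof of Theorem 2.* Enlarging $p$ if necessary, assume that its coefficients are non-negative integers. Given an instance of Subset Sum, construct $A$ with

$$\rho:=2^{p(n)},\qquad N:=3ns\rho^2,\qquad\varepsilon:=1/N.$$

The matrix $NA$ is integral, has full row rank, and satisfies $n>m\ge2$. Its entries have $O(p(n)+\log(ns))$ bits, so it can be written down in polynomial time.

Let $\xi$ approximate $\bar\chi(NA)=\bar\chi(A)$ within a factor of $\rho$. By Lemma 1,

$$\xi\le2ns\rho\quad\text{if there is no solution},\qquad\qquad \xi\ge N/\rho=3ns\rho\quad\text{if there is one}.$$

Comparing $\xi$ with $2ns\rho$ therefore decides the instance, and Proposition 2 completes the proof. □

*Remark.* The same matrix proves Theorem 1. The entries of $A$ lie in $[0,s]$, so $\bar\chi(A)\le\|A\|_2\,\chi(A)\le ns\,\chi(A)$. Each unit vector of $\mathbb R^m$ is a column of $A$ or a difference of two columns. Hence, for every basis $B$, the entries of $B^{-1}$ are at most $2\bar\chi(A)$ in absolute value, and $\chi(A)\le2n\bar\chi(A)$.

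Now take $N:=5n^3s^2\rho^2$ and $\varepsilon:=1/N$. By Lemma 1, the number $N\chi(NA)=\chi(A)$ is at most $4n^2s$ if there is no solution, and at least $5n^2s\rho^2$ if there is one. An approximation of $\chi(NA)$ within a factor of $\rho$ distinguishes these cases.
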